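# On Bonferroni-Type Inequalities which Improve the Error Exponent of the Tangential-Sphere Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two known second-order refinements of the tangential-sphere bound (TSB), one of which adds hyperplanes of non-codewords, have the same error exponent as the TSB. We ask whether any Bonferroni-type inequality of fixed order can do better when the hyperplanes of all binary vectors are available, and we show that it can. For the random linear ensemble of any rate in $[0.96,1)$, an explicit inequality of order two lowers the SNR threshold of the TSB. It also raises the exponent at every SNR above that threshold where the TSB is exponentially tighter than the union bound. For every asymptotically good ensemble of binary linear codes whose spectrum has a growth rate, an inequality of order three lowers the threshold, and raises the exponent wherever the TSB is dominated by the boundary of its cone. The third-order bound depends on the code only through its distance spectrum.

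## 1 Introduction

The tangential-sphere bound (TSB) of Poltyrev [13] is a standard estimate of the maximum-likelihood (ML) decoding error probability of a binary linear code over the additive white Gaussian noise (AWGN) channel. It applies the union bound inside a circular cone around the transmitted signal, and counts every received vector outside the cone as an error. Divsalar [1] found its error exponent and its SNR threshold in terms of the distance spectrum. For random codes this exponent is below that of Gallager [3], particularly at high rates.

One may try to tighten the TSB by using the probabilities of intersections of pairwise error events. The improved tangential-sphere bound (ITSB) [12] does so through the second-order inequality of Hunter [6]. The added-hyper-plane (AHP) bound [18] uses the same inequality, and also brings in the hyperplanes of binary vectors which are not codewords. Ma, Liu and Zhuang [10] later tightened the union bound with inequalities of orders two and three. These works show gains for short codes. Twitto and Sason [16], however, showed that the ITSB and the AHP bound have exactly the error exponent of the TSB.

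Their result raises the following question. *Is the exponent unchanged because the order is bounded, or because of the particular inequality which was used?* The first explanation is plausible. The union contains exponentially many events, and an inequality of order two or three examines only two or three of them at a time.

We show that the second explanation is the correct one, provided that the hyperplanes of all binary vectors may be added. For random linear codes of rate at least $0.96$, the least order which improves the exponent is exactly two (Theorem 1). Order three improves it for every asymptotically good linear ensemble whose spectrum has a growth rate (Theorem 2). Both improvements hold on an interval around the TSB threshold, and at every higher SNR where the boundary of the cone dominates. Bounds of other types are known to exceed the TSB exponent for random codes [14]. To our knowledge, no Bonferroni-type inequality of bounded order was known to do so for any linear ensemble.

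Section 2 presents the TSB and the class of bounds under study. Section 3 constructs the two inequalities and proves the main results, and Section 4 concludes the paper. Four lemmas are proved in the Appendix.

## 2 Preliminaries

### 2.1 Assumptions

The modulation is antipodal, and the all-zero codeword of a binary linear code $\mathcal C$ of length $n$ is transmitted. Let $c=E_{\rm s}/N_0$ and $a=\sqrt{2c}$. After scaling, the components of the received vector $\mathbf y$ are i.i.d. $N(a,1)$. A binary vector $v$ is identified with its support, and $|v|$ is its weight. For every $v\ne0$, codeword or not, let

$$E_v=\Big\{\sum_{j\in v}y_j\le0\Big\},\qquad x_v=\mathbf 1_{E_v}.$$

A decoding error implies $E_v$ for some nonzero $v\in\mathcal C$. We write $H(\cdot)$ and $d(\cdot\|\cdot)$ for the binary entropy and divergence, in nats.

Let $\{A_h\}$ be the average distance spectrum of an ensemble; a sequence of specific codes is a special case. We assume that the spectrum has a growth rate $r:[0,1]\to[-\infty,\ln2]$. This means that the upper and lower limits in $n$ of

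$$\tfrac1n\ln\max\{A_h:\ h\ge1,\ |h/n-\delta|\le\eta\}$$

both tend to $r(\delta)$ as $\eta\downarrow0$. The function $r$ is upper semicontinuous. The ensemble is called *good* if

$$r(0)<0<\max_\delta r(\delta).$$

Every sequence of codes with positive rate and positive relative minimum distance is good along a subsequence on which $r$ exists.

The *random linear ensemble* of rate $R\in(0,1)$ is defined by $\lceil n(1-R)\rceil$ independent uniform parity checks. Each nonzero vector is a codeword with probability $\mu=2^{-\lceil n(1-R)\rceil}$, and these events are pairwise independent. This ensemble is good, with $r(\delta)=H(\delta)-(1-R)\ln2$.

### 2.2 Tangential-Sphere Bound

Let $\bar y$ and $s^2$ be the empirical mean and variance of $\mathbf y$. Then $\alpha=\bar y/s$ is the cotangent of the angle between $\mathbf y$ and the transmitted signal. Given $(\alpha,s)$, the tangential part of $\mathbf y$ has a uniform direction. Hence the conditional law of $(x_v)$ depends on $\alpha$ only, and not on $s$ or the SNR.

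For $|v|=h$, the probability $p_h(\alpha)=\Pr(E_v\mid\alpha)$ is the measure of a spherical cap, and is non-increasing in $\alpha$. The usual cap estimates give, for $\alpha>0$ and $n\ge6$,

$$\frac1n\le p_h(\alpha)\,e^{(n-2)G(h/n,\alpha)}\le1,\qquad G(\delta,\alpha)\triangleq-\frac12\ln\Big(1-\frac{\alpha^2\delta}{1-\delta}\Big).\tag{1}$$

When $\alpha^2\delta\ge1-\delta$ we set $G=\infty$, and the corresponding $p_h$ vanishes. With its optimal cone, the TSB takes the form (cf. [9])

$$\mathrm{TSB}=\mathbb E\min\{1,S(\alpha)\},\qquad S(\alpha)\triangleq\sum_{h\ge1}A_hp_h(\alpha).$$

The variables $\bar y\sim N(a,1/n)$ and $ns^2\sim\chi^2_{n-1}$ are independent. The density of $(\alpha,s)$ is therefore, locally uniformly,

$$\exp\Big(-\frac n2\big[(\alpha s-a)^2+s^2-1-2\ln s\big]+o(n)\Big).\tag{2}$$

The density and the tails of $\alpha$ have the exponent

$$I_a(\alpha)=\min_{s>0}\tfrac12\big[(\alpha s-a)^2+s^2-1-2\ln s\big].$$

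This function decreases strictly to zero on $(-\infty,a]$, and then increases to infinity. By (1), $S(\alpha)$ has the exponent

$$J(\alpha)=\min_\delta\{G(\delta,\alpha)-r(\delta)\},$$

which is non-decreasing and lower semicontinuous. For a good ensemble, $J$ is negative below $a_0=\sqrt{2c_0}$, zero at $a_0$, and positive above it, where

$$c_0=\max_{0<\delta\le1}\big(1-e^{-2r(\delta)}\big)\frac{1-\delta}{2\delta}\tag{3}$$

is Divsalar's threshold [1]. The set of dominating weights

$$\mathcal D=\{\delta:\ r(\delta)=G(\delta,a_0)\}$$

is a nonempty compact subset of $(0,1)$. By Laplace's method, the error exponent of the TSB is $E(c)=0$ for $c\le c_0$, and

$$E(c)=\min_{\alpha\ge a_0}\{I_a(\alpha)+J(\alpha)\},\qquad c\ge c_0.\tag{4}$$

This is the common exponent of the TSB, the ITSB and the AHP bound [16, Theorem 1]. The exponent of the union bound is $E_{\rm UB}(c)=\min_\delta\{c\delta-r(\delta)\}$.

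We say that *the cone dominates* at $c\ge c_0$ if $a_0$ is the only minimizer in (4). In that case $E(c)=I_a(a_0)$.

**Lemma 1.** For a good ensemble, the cone dominates on some interval $[c_0,c_1)$ with $c_1>c_0$. If $r$ is concave, the cone dominates at every $c\ge c_0$ for which $E(c)>E_{\rm UB}(c)$.

*Proof.* See Appendix A.1. □

### 2.3 Added-Hyper-Plane Bounds of Order $k$

We use the standard description of Bonferroni-type inequalities by polynomials [2, 4]. Regard the $x_v$, $v\ne0$, as free variables with values in $\{0,1\}$, and put

$$N(x)=\sum_{v\in\mathcal C\setminus\{0\}}x_v.$$

**Definition 1.** An *inequality of order $k$* for $\mathcal C$ is a real polynomial $f$ of degree at most $k$ such that $f(x)\ge\min\{1,N(x)\}$ for **every** assignment $x$. A *bound of order $k$* is a quantity $B=\mathbb E f_\alpha(x)$, where each $f_\alpha$ is such an inequality. The expectation is over the noise and the ensemble.

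Such an $f$ bounds the probability of a union by a linear combination of probabilities of intersections of at most $k$ events. It is valid for arbitrary events, whatever their geometry. The TSB takes $f_\alpha=N$ inside the cone and $f_\alpha=1$ outside it. The ITSB and the AHP bound are upper estimates of bounds of order two. The AHP bound adds one layer of vectors and includes them in the union, whereas Definition 1 admits all layers and does not require this inclusion.

The error exponent of $B$ is $\liminf_n-\frac1n\ln B$.

**Definition 2.** *Order $k$ improves the TSB* for a good ensemble if there is $c_-<c_0$ with the following property. At every $c\in(c_-,c_0]$, and at every $c>c_0$ where the cone dominates, some bound of order $k$ has an error exponent strictly larger than $E(c)$.

## 3 The Error Exponents of Bounds of Orders Two and Three

It is enough to gain an exponential factor near the boundary of the cone.

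**Lemma 2.** Suppose that for some $\varepsilon,\eta>0$ and all large $n$, the codes of a good ensemble have inequalities $f$ of order $k$ with

$$\int_{a_0-\eta}^{a_0+\eta}\mathbb E[f\mid\alpha]\,d\alpha\le e^{-\varepsilon n}.\tag{5}$$

Then order $k$ improves the TSB.

*Proof.* Take $f_\alpha=1$ for $\alpha<a_0-\eta$, take $f_\alpha=f$ for $|\alpha-a_0|\le\eta$, and take $f_\alpha=N$ for $\alpha>a_0+\eta$. For $a>a_0-\eta$, the three parts of the bound have exponents at least

$$I_a(a_0-\eta),\qquad \varepsilon+\min_{|\alpha-a_0|\le\eta}I_a(\alpha),\qquad \min_{\alpha\ge a_0+\eta}\{I_a(\alpha)+J(\alpha)\}.$$

All three are positive, which settles the case $a_0-\eta<a\le a_0$. If the cone dominates at $c$, the first and the third exceed $I_a(a_0)=E(c)$. So does the second when $\eta$ is small enough, and (5) remains true when $\eta$ is reduced because $f\ge0$. □

### 3.1 An Inequality of Order Two

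Summing over pairs of disjoint nonempty sets, define

$$\Lambda(x)=\sum_{u\cap v=\emptyset}(x_{u\cup v}-x_u)(x_{u\cup v}-x_v).$$

Each term is an instance of the triangle inequality for three events. It equals $1$ if $x_u=x_v\ne x_{u\cup v}$, and $0$ otherwise. For every received vector, $\Lambda=0$, since two sums which lie on the same side of zero have their total on that side. A multiple of $\Lambda$ can thus be added to an inequality at no cost.

The next lemma, in the spirit of the Kruskal–Katona theorem, extracts a nonlinear estimate from this quadratic constraint.

**Lemma 3.** Let $0<\rho<1$ and $\beta=2^\rho-1$. If an assignment satisfies $\Lambda(x)=0$, then

$$\Big(\sum_{v\ne0}x_v\Big)^{\rho}\le\Theta_n\Big(1+\sum_{v\ne0}\beta^{|v|}x_v\Big),$$

where $\Theta_n=\exp\big(n[H(\epsilon_n)-\epsilon_n\ln\beta]\big)=e^{o(n)}$ and $\epsilon_n=\sqrt{\ln n/(2n)}$.

*Proof.* See Appendix A.2. □

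**Lemma 4.** Let $\bar N=\mu\sum_{v\ne0}x_v$ and $T>1$. For every code,

$$f=(N-\bar N)+\frac{(N-\bar N)^2}{4(T-1)}+\Theta_nT^{1-\rho}\mu^\rho\Big(1+\sum_{v\ne0}\beta^{|v|}x_v\Big)+T\Lambda\tag{6}$$

is an inequality of order two. For the random linear ensemble, with $p_0\triangleq1$,

$$\mathbb E[f\mid\alpha]\le\frac{S(\alpha)}{4(T-1)}+\Theta_nT^{1-\rho}S_\rho(\alpha),\qquad S_\rho(\alpha)\triangleq\mu^\rho\sum_{w=0}^n\binom nw\beta^wp_w(\alpha).\tag{7}$$

*Proof.* The last two terms of (6) add up to at least $\min\{\bar N,T\}$. This is clear if $\Lambda\ge1$. If $\Lambda=0$, it follows from Lemma 3 and $\min\{\bar N,T\}\le T^{1-\rho}\bar N^\rho$, the device of Gallager [3].

If $\bar N\le T$, we obtain $f\ge N$. If $\bar N>T$, we obtain $f\ge1$, because $t+t^2/(4(T-1))\ge-(T-1)$ for all real $t$.

For a fixed received vector, $\Lambda=0$. Over the ensemble, $N$ has mean $\bar N$ and, by pairwise independence, variance at most $\bar N$. Since $\mathbb E[\bar N\mid\alpha]=S(\alpha)$, this gives (7). □

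**Theorem 1. (The least order is two for random linear codes of high rate)** For the random linear ensemble of rate $R\in[0.96,1)$, order two improves the TSB. In particular, it lowers the threshold, and it raises the error exponent at every $c\ge c_0$ for which $E(c)>E_{\rm UB}(c)$. No bound of order one has an exponent larger than $E(c)$ when $c\le c_0$ or when the cone dominates.

*Proof.* We first show that $\min\mathcal D>(1-R)/2$. Let $\delta\in\mathcal D$ and $\ell=\ln\frac{1-\delta}\delta$. The point $\delta$ is an interior minimizer of $G(\cdot,a_0)-r$, so

$$\ell=\frac{\partial G}{\partial\delta}=\frac{e^{2G}-1}{2\delta(1-\delta)}.$$

Using $H(\delta)=\delta\ell-\ln(1-\delta)$ and $\ln(1+t)\ge t-t^2/2$ for $t\geq 0$, we get

$$\begin{aligned}(1-R)\ln2&=H(\delta)-\tfrac12\ln\big(1+2\delta(1-\delta)\ell\big)\\&\le\delta\Big[\delta\ell+\delta(1-\delta)^2\ell^2-\frac{\ln(1-\delta)}\delta\Big].\end{aligned}$$

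The three terms in the brackets increase on $(0,0.02]$. At $0.02$ their sum is less than $0.078+0.291+1.011=1.380<2\ln2$. Thus $\delta\le(1-R)/2\le0.02$ would give $1-R<2\delta$, a contradiction.

Next choose $\delta_1$ with $(1-R)/2<\delta_1<\min\mathcal D$. By (1), the growth rate of $S_\rho(a_0)$ is

$$\max_{0\le\omega\le1}\big\{r(\omega)-G(\omega,a_0)+\omega\ln(2^\rho-1)+(1-\rho)(1-R)\ln2\big\}.\tag{8}$$

For $\omega\le\delta_1$, the difference $r-G$ is bounded above by a negative constant. For $\omega\ge\delta_1$, the expression in braces is at most

$$(1-\rho)(1-R-2\delta_1)\ln2+O\big((1-\rho)^2\big).$$

Hence we can fix $\rho<1$ for which (8) is negative, say equal to $-5\varepsilon$.

By continuity and monotonicity in $\alpha$, there is $\eta>0$ such that $S(\alpha)\le e^{\varepsilon n}$ and $S_\rho(\alpha)\le e^{-4\varepsilon n}$ for all $\alpha\ge a_0-\eta$ and large $n$. With $T=e^{2\varepsilon n}$, the right side of (7) is then at most $e^{-\varepsilon n}$. Lemmas 2 and 1 give the claims on order two.

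Finally, let $f$ have order one. Then $\mathbb E[f\mid\alpha]$ depends only on the individual probabilities of the events. Realize these probabilities by arcs of a circle of unit length, with the arcs of the codewords laid end to end. This shows that, for each code, $\mathbb E[f\mid\alpha]\ge\min\{1,S_{\mathcal C}(\alpha)\}$, where $S_{\mathcal C}$ is formed from the spectrum of that code.

For $\delta\in\mathcal D$ we have $r(\delta)>0$. By Chebyshev's inequality, the number of codewords of weight $\lfloor\delta n\rfloor$ is at least half its mean with probability tending to one. For any fixed $\eta>0$, we then have $S_{\mathcal C}(a_0-\eta)\ge1$ for large $n$. Every bound of order one is therefore at least $(1-o(1))\Pr(\alpha\le a_0-\eta)$. Its exponent is at most $\min_{\alpha\le a_0}I_a(\alpha)$, which equals $E(c)$ in the stated cases. □

**Remark 1.** The inequality (6) holds for each code separately. Since $f\ge0$, Markov's inequality shows that an exponent larger than $E(c)$ is attained for all but an exponentially small fraction of the codes.

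The gain can be made explicit even if the cone is omitted.

**Corollary 1.** Let $z=e^{-c}$. For the random linear ensemble of any rate $R\in(0,1)$, a bound of order two has a positive exponent whenever

$$\sqrt{1+z}\,\big(1+(\sqrt2-1)z\big)<2^{1-R}.\tag{9}$$

At every SNR, (9) admits rates above the cut-off rate. For $R$ close enough to one, it holds at $c=c_0-0.089$.

*Proof.* Use (6) for all $\alpha$, with $\rho=\frac12$ and $T=e^{\tau n}$. Since $\Pr(E_v)\le z^{|v|}$, the bound is at most

$$\frac{\mu(1+z)^n}{4(T-1)}+\Theta_n\sqrt{T\mu}\,(1+\beta z)^n.$$

Put $\epsilon=(1-R)\ln2$. Both terms decay exponentially if

$$\max\{0,\ln(1+z)-\epsilon\}<\tau<\epsilon-2\ln(1+\beta z).$$

As $(1+\beta z)^2<1+z$ for $0<z<1$, condition (9) guarantees such a $\tau$. For the same reason, (9) is weaker than the cut-off condition $1+z<2^{1-R}$.

As $R\to1$, equality holds in (9) at $c=\ln(1/\epsilon)+\ln(\sqrt2-\frac12)+o(1)$. Taking $\delta=\epsilon$ in (3) gives $c_0\ge\ln(1/\epsilon)-o(1)$. It remains to note that $\ln(\sqrt2-\frac12)<-0.0896$. □

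### 3.2 An Inequality of Order Three

Consider now an arbitrary good ensemble. For $\delta\in\mathcal D$, define

$$\sigma^2=1-\frac{a_0^2\delta}{1-\delta}=e^{-2r(\delta)},\qquad b=\frac{a_0}{1-\delta},\qquad Q_\delta=\delta N(0,\sigma^2)+(1-\delta)N(b,\sigma^2).$$

This mixture describes the received vectors which dominate the union bound at the boundary of the cone. It has the same mean and variance as $N(a_0,1)$, so the cone cannot distinguish between the two laws. The next lemma shows that the linearity of the code forces them to differ in a specific way.

**Lemma 5.** For a good ensemble and $\delta\in\mathcal D$, the transform $M(\lambda)=\int e^{-\lambda y}\,dQ_\delta(y)$ satisfies

$$\min_{\lambda\in\mathbb R}M(\lambda)>e^{-a_0^2/2}.\tag{10}$$

*Proof.* See Appendix A.3. □

The right side of (10) is the corresponding minimum for $N(a_0,1)$. The main step is to show that this gap lets a polynomial of degree *one* separate the two laws with exponential accuracy. Let

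$$P_w=\binom nw^{-1}\sum_{|v|=w}x_v.$$

**Lemma 6.** If (10) holds, there is $\varepsilon_\delta>0$ such that, for all large $n$, some real linear combination $\varphi_\delta$ of $P_1,\dots,P_n$ satisfies

$$\mathbb E_{N(a_0,1)^{\otimes n}}\big[\varphi_\delta^2\big]\le e^{-\varepsilon_\delta n},\qquad \mathbb E_{Q_\delta^{\otimes n}}\big[(1-\varphi_\delta)^2\big]\le e^{-\varepsilon_\delta n}.$$

*Proof.* See Appendix A.4. □

**Theorem 2. (Order three improves the TSB for every good ensemble)** For every good ensemble of binary linear codes, order three improves the TSB, by bounds which depend only on the distance spectrum. In particular, the threshold is lowered and the exponent is raised on an open interval containing $c_0$. If $r$ is concave, the exponent is raised at every $c\ge c_0$ for which $E(c)>E_{\rm UB}(c)$.

*Proof.* Unmarked expectations are taken at $a=a_0$. Let $\mathcal B_\eta=\{|\alpha-a_0|\le\eta,\ |s-1|\le\eta\}$.

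Fix $\delta\in\mathcal D$ and a vector $v$ of weight $h$, where $|h/n-\delta|\le\eta$. Let $\nu_v$ be the product law with components $N(0,\sigma^2)$ on $v$ and $N(b,\sigma^2)$ off $v$. On $\mathcal B_\eta\cap E_v$,

$$\begin{aligned}\sum_{j\in v}y_j^2+\sum_{j\notin v}(y_j-b)^2&=n(\bar y^2+s^2)-2bn\bar y+2b\sum_{j\in v}y_j+b^2(n-h)\\&\le n\big(\sigma^2+O(\eta)\big).\end{aligned}$$

On this set the density of $\nu_v$ is therefore at least $(2\pi e\sigma^2)^{-n/2}e^{-O(\eta)n}$. The density of $\mathbf y$ there is at most $(2\pi e)^{-n/2}e^{O(\eta)n}$. Hence

$$\mathbb E\big[x_v(1-\varphi_\delta)^2;\,\mathcal B_\eta\big]\le\sigma^ne^{O(\eta)n}\,\mathbb E_{\nu_v}(1-\varphi_\delta)^2.$$

The function $\varphi_\delta$ is symmetric in $y_1,\dots,y_n$. The last expectation thus equals the expectation under $Q_\delta^{\otimes n}$, conditioned on exactly $h$ coordinates being drawn from the first component of the mixture. This condition has probability at least $e^{-O(\eta)n}/(n+1)$. Since $\sigma^n=e^{-nr(\delta)}$, Lemma 6 gives

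$$\mathbb E\big[x_v(1-\varphi_\delta)^2;\,\mathcal B_\eta\big]\le(n+1)\,e^{-n[r(\delta)+\varepsilon_\delta-O(\eta)]}.$$

By the definition of $r$, there is $\eta_\delta>0$ such that, for all $\eta\le\eta_\delta$ and large $n$,

$$\mathbb E\Big[\sum_{v\in\mathcal C:\ ||v|/n-\delta|<\eta_\delta}x_v(1-\varphi_\delta)^2;\ \mathcal B_\eta\Big]\le e^{-\varepsilon_\delta n/2}.\tag{11}$$

Cover $\mathcal D$ by finitely many of the intervals $(\delta-\eta_\delta,\delta+\eta_\delta)$, with centers $\delta_1,\dots,\delta_l$. Assign each nonzero codeword whose normalized weight is covered to one class $\mathcal C_i$ whose interval contains that weight. Put the other nonzero codewords in $\mathcal C_0$. Define

$$f=\sum_{v\in\mathcal C_0}x_v+2\sum_{i=1}^l\Big[\varphi_{\delta_i}^2+(1-\varphi_{\delta_i})^2\sum_{v\in\mathcal C_i}x_v\Big].\tag{12}$$

All terms are nonnegative, and $2t^2+2(1-t)^2\ge1$ for every real $t$. So (12) is an inequality of order three. (Squares of linear forms play a similar role in Selberg's sieve.) By symmetry, the contribution of a codeword to $\mathbb E[f\mid\alpha]$ depends only on its weight.

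On the compact set of uncovered weights, $G(\cdot,a_0-\eta)-r$ is bounded below by a positive constant for all small $\eta$. By (1), the first sum in (12) has an exponentially small expectation on $\mathcal B_\eta$. Together with (11) and Lemma 6, this yields $\varepsilon>0$ such that

$$\mathbb E[f;\mathcal B_\eta]\le e^{-2\varepsilon n}$$

for all small $\eta$ and large $n$.

For $\eta$ small enough, (2) shows that the density of $(\alpha,s)$ is at least $e^{-\varepsilon n/2}$ on $\mathcal B_\eta$. Since $\mathbb E[f\mid\alpha,s]=\mathbb E[f\mid\alpha]$, condition (5) follows. Lemmas 2 and 1 complete the proof. □

**Corollary 2.** For every good ensemble of binary linear codes, the average ML decoding error probability decays exponentially at some SNR strictly below Divsalar's threshold (3).

**Remark 2.** Theorems 1 and 2 are consistent with [16]. Hunter's inequality is a sum of probabilities with nonnegative coefficients. The bounds obtained from (6) and (12) rely on cancellation between terms which are exponentially larger than their sum.

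## 4 Summary and Conclusions

The equality of the exponents of the TSB, the ITSB and the AHP bound does not extend to all Bonferroni-type inequalities with added hyperplanes, even of order two. For random linear codes of rate at least $0.96$, order two lowers the threshold and raises the exponent wherever the cone dominates. Order three does the same for every good linear ensemble.

These results are asymptotic. Apart from Corollary 1 we have not estimated the size of the gains, and we do not claim that the new bounds reach the random coding exponent or are useful at short lengths. It remains open whether order two suffices for every good ensemble, and whether a bounded order suffices when no hyperplanes are added.

## Appendix

### A.1 Proof of Lemma 1

Let $a\ge a_0$, $0\le\delta<1$ and $\Delta^2=\delta/(1-\delta)$. The minimizing $s$ in $I_a(\alpha)$ satisfies $\alpha s(a-\alpha s)=s^2-1$. Hence, for $\alpha>0$ with $G$ finite,

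$$\frac{\partial}{\partial\alpha}\big[I_a(\alpha)+G(\delta,\alpha)\big]=\frac1\alpha\Big[\frac1{1-\alpha^2\Delta^2}-s^2\Big].$$

This vanishes only when $\alpha s=a(1-\delta)$ and $s^2=1+a^2\delta(1-\delta)$, that is, at

$$\alpha_\delta=\frac{a(1-\delta)}{\sqrt{1+a^2\delta(1-\delta)}}.$$

So $I_a+G(\delta,\cdot)$ decreases strictly up to $\alpha_\delta$, where substitution gives the value $c\delta$, and then increases strictly.

The point $\alpha_\delta$ decreases from $a$ to $0$ as $\delta$ grows. Define $\delta_a$ by $\alpha_{\delta_a}=a_0$. For $\delta\ge\delta_a$ and $\alpha>a_0$, strict monotonicity and $G(\delta,a_0)\ge r(\delta)$ give $I_a(\alpha)+G(\delta,\alpha)-r(\delta)>I_a(a_0)$. The cone therefore dominates if

$$c\delta-r(\delta)>I_a(a_0)\quad\text{for all }\delta<\delta_a.\tag{A.1}$$

As $a\downarrow a_0$, both $\delta_a$ and $I_a(a_0)$ tend to zero. Since $r(0)<0$, condition (A.1) holds for $a$ near $a_0$.

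Now let $r$ be concave, and suppose that (A.1) fails at some $\delta<\delta_a$. We have

$$c\delta_a-r(\delta_a)=I_a(a_0)+G(\delta_a,a_0)-r(\delta_a)\ge I_a(a_0).$$

The convex function $c\delta-r(\delta)$ then has a global minimizer $\delta'\le\delta_a$. Substituting $\alpha=\alpha_{\delta'}\ge a_0$ in (4) gives $E(c)\le c\delta'-r(\delta')=E_{\rm UB}(c)$. □

### A.2 Proof of Lemma 3

Let $F=\{v\ne0:x_v=1\}$, which we may assume to be nonempty. Since $\Lambda=0$, both $F$ and its complement among the nonempty sets are closed under disjoint unions.

*Step 1: If $v\in F$ and $1\le w\le|v|$, at least a fraction $1/n$ of the $w$-subsets of $v$ belong to $F$.* This is a weak statement of Manickam–Miklós–Singhi type, and we prove it by Katona's cycle method [7].

Arrange $v$ on a cycle. Call a length *full* if all arcs of that length belong to $F$, and *empty* if none does. The length $|v|$ is full. Let $i$ be full and $j$ be empty.

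- If $i>j$, then $i-j$ is full. Otherwise, an arc of length $i-j$ outside $F$ and the adjacent arc of length $j$ would form an arc of length $i$ outside $F$.
- If $j>i$, then $j-i$ is empty, by the symmetric argument.

If $w$ were empty, Euclid's algorithm would produce a length which is both full and empty. So every cyclic order has an arc of length $w$ in $F$. Averaging over the cyclic orders proves the claim.

*Step 2: An entropy inequality.* Let $p=2\beta/(1+\beta)$ and

$$\psi(q)=H(pq)+pq\ln\beta-\rho H(q),\qquad0\le q\le1.$$

Direct substitution gives $\psi(0)=\psi(\frac12)=\psi'(\frac12)=0$. The sign of $\psi''$ is that of the increasing function $\rho-p+pq(1-\rho)$. So $\psi$ is strictly concave on an interval $[0,q_1]$ and convex on $[q_1,1]$. If $q_1\ge\frac12$, strict concavity would force $\psi(0)<0$. Hence $q_1<\frac12$. Convexity gives $\psi\ge0$ on $[q_1,1]$, and concavity then gives $\psi\ge0$ on $[0,q_1]$.

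Let $X$ be uniform on $F$, and form $Y$ by keeping each element of $X$ independently with probability $p$. Write $\mathsf H$ for Shannon entropy. As in the argument of Wyner and Ziv [17],

$$\mathsf H(Y)\ge\sum_j\mathsf H(Y_j\mid X_1,\dots,X_{j-1}).$$

Apply $\psi\ge0$ with $q=\Pr(X_j=1\mid X_1,\dots,X_{j-1})$, take expectations, and sum over $j$. This gives

$$\mathsf H(Y)+\mathbb E|Y|\ln\beta\ge\rho\,\mathsf H(X)=\rho\ln|F|.\tag{A.2}$$

*Step 3: Moving $Y$ into $F\cup\{0\}$.* Let $Y'$ be a point of $F\cup\{0\}$ nearest to $Y$, and let $D=|Y\oplus Y'|$. By Step 1, $\Pr(D=0\mid X)\ge1/n$. Given $X$, the coordinates of $Y$ are independent, and each changes $D$ by at most one. The bounded differences inequality [11] gives

$$\Pr(D=0\mid X)\le\exp\big(-2\,\mathbb E[D\mid X]^2/n\big).$$

Thus $\mathbb ED\le n\epsilon_n$. It follows that $\mathsf H(Y')\ge\mathsf H(Y)-nH(\epsilon_n)$ and $\mathbb E|Y'|\le\mathbb E|Y|+n\epsilon_n$. By Jensen's inequality and (A.2),

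$$\ln\Big(1+\sum_{v\in F}\beta^{|v|}\Big)\ge\mathsf H(Y')+\mathbb E|Y'|\ln\beta\ge\rho\ln|F|-\ln\Theta_n.\qquad□$$

### A.3 Proof of Lemma 5

*Step 1: A coset inequality.* Let $\mathcal S_v$ be the cap of unit vectors whose angle with the signal $\mathbf 1-2v$ is at most $\operatorname{arccot}a_0$. Put

$$K(v)=\frac{\operatorname{area}(\mathcal S_0\cap\mathcal S_v)}{\operatorname{area}(\mathcal S_0)}.$$

Sign changes are isometries, so the functions $\sum_{v\in\mathcal C}\mathbf 1_{\mathcal S_{u\oplus v}}$ have the same $L^2$ norm for all $u$. The Cauchy–Schwarz inequality gives the following analogue of Sullivan's subgroup–coset inequality [15]:

$$\sum_{v\in\mathcal C}K(u\oplus v)\le\sum_{v\in\mathcal C}K(v)\quad\text{for every }u.\tag{A.3}$$

For $v\ne0$, the bisecting hyperplane cuts $\mathcal S_0\cap\mathcal S_v$ into two congruent halves, one of which is $\mathcal S_0\cap E_v$. Hence $K(v)$ is twice the average of $p_{|v|}(\alpha)$ over $\mathcal S_0$. Under the uniform law on $\mathcal S_0$, we have $\alpha\ge a_0$, and $\alpha\to a_0$ in probability.

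By (1), $K(v)=e^{-nG(\omega,a_0)+o(n)}$ whenever $|v|/n\to\omega$ and $G(\omega,a_0)$ is finite. Moreover, the ensemble average of the right side of (A.3) is at most $1+2S(a_0)=e^{o(n)}$.

*Step 2: A restriction on $\delta$.* Let

$$g=\frac{\partial G}{\partial\delta}(\delta,a_0)=\frac{a_0^2}{2(1-\delta)^2\sigma^2}>0.$$

Average (A.3) over the ensemble and over $u$ with i.i.d. Bernoulli($\epsilon$) entries, where $\epsilon$ is small. On the left, keep only the codewords of one weight $h$, chosen so that $h/n\to\delta$ and $A_h=e^{nr(\delta)+o(n)}$. Keep only those $u$ which occupy, up to rounding, a fraction $\epsilon e^g$ of $v$ and a fraction $\epsilon e^{-g}$ of its complement. Comparing exponents gives

$$r(\delta)-\delta\,d(\epsilon e^g\|\epsilon)-(1-\delta)\,d(\epsilon e^{-g}\|\epsilon)-G\big(\delta-\epsilon\delta e^g+\epsilon(1-\delta)e^{-g},a_0\big)\le0.$$

Since $r(\delta)=G(\delta,a_0)$, the left side equals $\epsilon[\delta e^g+(1-\delta)e^{-g}-1]+O(\epsilon^2)$. Therefore $(e^g-1)(\delta e^g-1+\delta)\le0$, so $\chi\triangleq(1-\delta)/\delta\ge e^g>1$. Using $\ln\chi\le(\chi-1)/\sqrt\chi$,

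$$a_0^2\le2(1-\delta)^2\ln\chi\le\frac{2\chi^{3/2}}{(1+\chi)^2}\,(\chi-1)<\chi-1.$$

Consequently $\xi\triangleq\delta(1+a_0^2)$ lies in $(\delta,1-\delta)$.

*Step 3: The estimate of $M$.* By Jensen's inequality, for real $\lambda$,

$$\begin{aligned}\ln M(\lambda)&=\frac{\sigma^2\lambda^2}2+\ln\big(\delta+(1-\delta)e^{-\lambda b}\big)\\&\ge\frac{\sigma^2\lambda^2}2-(1-\xi)b\lambda-d(\xi\|\delta)\ \ge\ -\frac{(1-\xi)^2b^2}{2\sigma^2}-d(\xi\|\delta).\end{aligned}$$

Since $1-\xi=(1-\delta)\sigma^2$, the first term on the right is $-a_0^2\sigma^2/2$. On $(\delta,1-\delta)$, the second derivative of $d(\cdot\|\delta)$ is less than $1/(\delta(1-\delta))$. So

$$d(\xi\|\delta)<\frac{(\xi-\delta)^2}{2\delta(1-\delta)}=\frac{a_0^2(1-\sigma^2)}2.$$

Combining the two estimates proves (10). □

### A.4 Proof of Lemma 6

Polynomial approximation is a familiar tool in inclusion–exclusion [8]. Here the degree of the approximating polynomial determines the weights of the added vectors, and the order of the inequality stays fixed.

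Let $M_*=M(\lambda_*)$ be the minimum in (10). Since $Q_\delta$ has a positive mean, $\lambda_*>0$ and $M_*<1$. Let $\Gamma_0$ be the line $\operatorname{Re}\lambda=\lambda_*$, oriented upwards. On this line,

$$|M(\lambda_*+i\omega)|\le M_*e^{-\sigma^2\omega^2/2}.\tag{A.4}$$

*Step 1: A contour which passes to the left of the origin.* The function $M$ is entire. On the real line, $M''>0$ and $M$ tends to infinity at both ends. The equation

$$M(\lambda(t))=M_*+t^2$$

therefore defines a real-analytic bijection $\lambda(t)$ of $\mathbb R$ with $\lambda'>0$. For small $\tau\in(0,1)$, it extends to an injective holomorphic map on the rectangle $|\operatorname{Re}t|<2$, $|\operatorname{Im}t|<2\tau$, where the same equation holds. The point $\lambda=0$ corresponds to $t_0=-\sqrt{1-M_*}\in(-1,0)$.

Let $Z$ be the polygonal path with successive vertices

$$-i\tau,\quad-1-i\tau,\quad-1+\tfrac{i\tau}2,\quad1-\tfrac{i\tau}2,\quad1+i\tau,\quad i\tau.$$

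As a set, $Z=-Z$. Form a contour $\Gamma$ from $\lambda(Z)$ by joining its endpoints horizontally to $\Gamma_0$, and continuing along $\Gamma_0$ to infinity.

The segment from $-i\tau$ to $i\tau$, followed by $Z$ reversed, winds once counterclockwise around $t_0$. For small $\tau$, the image of that segment and the horizontal pieces stay near $\lambda_*$. Hence $\Gamma_0-\Gamma$ is a bounded cycle with winding number one around $\lambda=0$.

We have $\lambda(\pm i\tau)=\lambda_*\pm i\tau\lambda'(0)+O(\tau^2)$. The horizontal pieces thus have length $O(\tau^2)$, and $M=M_*-\tau^2+O(\tau^3)$ on them. Fix $\tau$ small enough. By (A.4) and (10), there is $\varrho$ with

$$e^{-a_0^2/2}\le\varrho<M_*$$

such that $|M|\le\varrho$ on $\Gamma\setminus\lambda(Z)$. Therefore $M(\Gamma)$ lies in the compact set

$$\mathcal K=\{|\zeta|\le\varrho\}\cup\{M_*+t^2:\ t\in Z\}.$$

*Step 2: The set $\mathcal K$ does not separate $1$ from infinity.* Choose $0<\epsilon<\min\{\tau,|t_0|,\sqrt{M_*-\varrho}\}$. Consider the path in the $t$-plane which consists of

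- the segment from $t_0$ to $-\epsilon$;
- the arc $\epsilon e^{i\phi}$, $\pi\le\phi\le7\pi/4$;
- the ray from $\epsilon e^{-i\pi/4}$ to infinity in the direction $e^{-i\pi/4}$.

This path avoids $Z$. Because $Z=-Z$, its image under $t\mapsto M_*+t^2$ avoids the second part of $\mathcal K$. The image starts at $1$ and follows the real axis to $M_*+\epsilon^2$. It then follows the circle $|\zeta-M_*|=\epsilon^2$, and finally descends along $\operatorname{Re}\zeta=M_*$. It therefore avoids the disc $|\zeta|\le\varrho$ as well.

So $1$ lies in the unbounded component of the complement of $\mathcal K$. By Runge's theorem, some polynomial $q_0$ has $q_0(1)=1$ and $\max_{\mathcal K}|q_0|<1$. Multiplying a high power of $q_0$ by $\zeta$, we obtain a polynomial $q$ and a number $\theta>0$ such that

$$q(0)=0,\qquad q(1)=1,\qquad|q|\le\tfrac12\ \text{ within distance }\theta\text{ of }\mathcal K.$$

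Let $L=\deg q$. None of these objects depends on $n$.

*Step 3: The linear combination.* Let $m=\lfloor\kappa n\rfloor$, where the constant $0<\kappa\le1/(2L)$ is chosen below. Write

$$W(\zeta)=q(\zeta)^m=\sum_{w=m}^{Lm}\gamma_w\zeta^w,\qquad\varphi=\sum_w\gamma_wP_w,\qquad W_j=\frac{W^{(j)}}{j!}.$$

Cauchy's estimate gives $|W_j|\le2^{-m}\theta^{-j}$ on $\mathcal K$. For $j<m$ we also have $W_j(0)=0$. Applying the Schwarz lemma on the disc $|\zeta|\le\varrho$, we get

$$|W_j(\zeta)|\le2^{-m}\theta^{-j}\,|\zeta|/\varrho,\qquad\zeta\in\mathcal K,\ j<m.\tag{A.5}$$

Let $y_1,y_2,\dots$ be i.i.d. with either of the two laws in the lemma, and let $\widetilde M$ be the transform of that law. Put $U_j=y_1+\dots+y_j$ and

$$g_j(u)=\sum_{w\ge j}\gamma_w\binom wj\Pr(U_{w-j}+u\le0).$$

Each $P_w$ is a U-statistic, and a fixed $j$-set lies in a fraction $\binom wj/\binom nj$ of the $w$-sets. Hoeffding's orthogonal decomposition [5] of $\varphi$ is therefore

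$$\varphi=g_0(0)+\sum_{j=1}^{Lm}\binom nj^{-1}\sum_{|I|=j}\Pi_I\,g_j\Big(\sum_{i\in I}y_i\Big).$$

Here $\Pi_I=\prod_{i\in I}(\mathrm{Id}-\mathbb E_{y_i})$ is an orthogonal projection which annihilates constants. Moreover, $\binom nj^{-1}\le(j/n)^j\le(L\kappa)^j$. Thus, for arbitrary constants $d_j$,

$$\mathbb E|\varphi-d_0|^2\le\sum_{j=0}^{Lm}(L\kappa)^j\,\mathbb E|g_j(U_j)-d_j|^2.\tag{A.6}$$

*Step 4: The terms with $j<m$.* In this range $w-j\ge1$ whenever $\gamma_w\ne0$. Laplace inversion along any vertical line in the right half-plane gives

$$g_j(u)=\frac1{2\pi i}\int W_j\big(\widetilde M(\lambda)\big)\,e^{-\lambda u}\,\frac{d\lambda}\lambda.$$

The integral converges absolutely, by the Gaussian decay of $\widetilde M$.

For the law $N(a_0,1)$, integrate along $\operatorname{Re}\lambda=a_0$ and put $d_j=0$. On this line $\widetilde M(a_0+i\omega)=e^{-(a_0^2+\omega^2)/2}$, which lies in $\mathcal K$.

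For the law $Q_\delta$, move the contour from $\Gamma_0$ to $\Gamma$. The pole at the origin contributes $W_j(M(0))=W_j(1)$, *which does not depend on $u$*. Put $d_j=W_j(1)$, so that $d_0=1$.

In both cases, $g_j(u)-d_j$ is an integral along a fixed contour on which $\widetilde M\in\mathcal K$, the real part of $\lambda$ is bounded, and $|\widetilde M(\lambda)/\lambda|$ is integrable. By (A.5),

$$|g_j(u)-d_j|\le C_1\,2^{-m}\theta^{-j}e^{C_2|u|}.$$

Since $\mathbb Ee^{2C_2|U_j|}\le\big(\mathbb Ee^{2C_2|y_1|}\big)^j$, it follows that

$$\mathbb E|g_j(U_j)-d_j|^2\le C_1^2\,4^{-m}C_3^{\,j}.$$

The constants do not depend on $j$, $n$ or $\kappa$.

*Step 5: The remaining terms.* For $j\ge m$, put $d_j=0$. Write $q(\zeta)=\sum_iq^{[i]}\zeta^i$ and $C_4=\sum_i|q^{[i]}|2^i$. Then $|g_j|\le\sum_w|\gamma_w|2^w\le C_4^m$.

Choose $\kappa$ so small that $L\kappa C_3\le\frac12$ and $L\kappa C_4^2\le\frac14$. For both laws, (A.6) gives

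$$\mathbb E|\varphi-d_0|^2\le2C_1^2\,4^{-m}+2\,(L\kappa C_4^2)^m\le2(C_1^2+1)\,4^{-m}.$$

Recall that $d_0=0$ for $N(a_0,1)$ and $d_0=1$ for $Q_\delta$. The lemma follows with $\varphi_\delta=\operatorname{Re}\varphi$ and $\varepsilon_\delta=\kappa$. □
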